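# Optimal Unweighted Sample Selection Through Excess Loss: Doubling the Minimax Exponent of Kernel Softmax Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset selection keeps $r$ samples of a labeled pool so that a model trained on them has small test loss. In fixed dimension, the optimal sampling ratios for softmax regression improve on uniform sampling by a constant factor. We determine the best worst-case rate that unweighted subsets can attain.

Consider softmax regression with weight decay on bounded features in a Hilbert space. Let $\varepsilon(m)$ be the usual effective-dimension bound on the excess loss with $m$ random samples. Assume that the population minimizer has bounded norm and that all conditional label probabilities are bounded away from zero. The model may be misspecified. We prove that a greedy rule, which uses only model predictions, finds at most $r$ among $3n$ labeled samples on which unweighted training has expected excess loss $O(\varepsilon(r)^2+\varepsilon(n)+\log(2r)/n)$. For well-specified binary problems with $\varepsilon(m)\asymp m^{-\alpha}$, matching lower bounds show that the minimax rate of unweighted selection for this learner is $r^{-2\alpha}+n^{-\alpha}$, whereas that of active learning is $r^{-\alpha}$. Thus order $\sqrt n$ samples are sufficient, and in the worst case necessary, to retain the full-data rate.

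The upper bound follows from a theorem about arbitrary learners. Log-loss regret $R$ against a probe model yields a subset with squared total variation error of order $(R/r)^2$, plus the probe's error and a term that vanishes with the pool size. This covers Bayesian ensembles of deep networks.

## 1 Introduction

A small training set is cheap to store, transmit and train on. There are two standard ways to choose one. Coreset selection sees all inputs and labels before choosing $r$ samples. Active learning sees the inputs and may request $r$ labels.

Lin et al. [16] treat both problems for linear softmax regression. They find the best ratio for independent sampling with inverse probability weights. Their method, COPS, estimates the ratio from the logits of probe models, and they carry it to deep networks through the neural tangent kernel. In their theory both problems have excess loss of order $1/r$, so seeing the labels changes only a constant.

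Their experiments suggest that more is possible. On CIFAR10 the probes are trained on 10,000 labels and used to select as few as 3,000. The selector therefore knows more than a random subset of that size could teach. How much of this knowledge can reach an ordinary learner through the choice of samples alone, without weights or altered labels?

We show that the answer is a squaring of the worst-case error. The rule that attains it repeatedly adds the candidate on which the current model loses most to the probe. This score is due to Mindermann et al. [20]. Our contribution is its rate and the optimality of that rate.

- **Theoretical derivation.** For softmax regression with weight decay and any bounded feature map, the rule turns the rate $\varepsilon(r)$ into $\varepsilon(r)^2$ once the pool is large enough (Theorem 1). We assume a bounded minimizer and label probabilities bounded below, and we allow misspecification.
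- **Optimality.** In the worst case, no unweighted subset and no weight decay can beat the square, and no active learner can beat $\varepsilon(r)$ (Theorem 2). For power-law spectra the bounds match without logarithmic factors (Corollary 1).
- **Arbitrary learners.** The guarantee needs only a regret bound and an accurate probe (Theorem 3). It applies to well-specified Bayesian networks with bounded weights and inputs (Corollary 2).
- **Limits.** A subset that must serve two different weight decays cannot attain the square. Maximum likelihood over a nonconvex class may gain nothing from selection (Section 4).

The table gives worst-case rates for well-specified binary problems and a sufficiently large pool. The first three rows concern excess cross-entropy and the last concerns squared total variation. The last two rows omit logarithms.

| Model | Active learning | Unweighted selection |
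|---|---|---|
| Bounded features | $r^{-1/2}$ | $r^{-1}$ |
| Spectral exponent $a\ge1$ | $r^{-a/(a+1)}$ | $r^{-2a/(a+1)}$ |
| Dimension $2\le d\le\sqrt r$ | $d/r$ | $(d/r)^2$ |
| Bayesian ensemble, $P\le r$ parameters | $P/r$ | $(P/r)^2$ |

These results concern the size of the subset. The probe is trained on a constant fraction of the pool, and the learner is updated after every accepted sample. The method therefore does not avoid a first training run on a large sample.

## 2 Related Works

**Statistical Subsampling Methods.** Optimal ratios for weighted independent sampling are derived in [16, 23, 26, 28]. They optimize the coefficient of $1/r$. Subsampling for kernel methods is studied in [25]. Kolossov et al. [15] show that unbiased weighting can be suboptimal when the selector does not see labels. Sorscher et al. [21] predict by statistical mechanics that pruning can beat power-law scaling for the perceptron.

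**Active Learning.** For the perceptron, Cui et al. [6] observe numerically that a greedy rule with access to the labels passes the limit for rules without them. Cui and Lu [5] derive exact asymptotics for two-stage active selection. Borodow [2] studies the value of labels for selection in finite-dimensional least squares. Corollary 1 measures this value by a minimax exponent.

**Coreset Selection.** Herding [4, 27], discrepancy methods [14] and kernel thinning [8] beat random sampling by making a subset imitate the full sample. The closest guarantee to ours is supervised kernel thinning [9], which trains least-squares kernel methods on $\sqrt n$ points. Its bound is near the full-data rate for finite-rank kernels but does not reach that rate for polynomial spectra. Our subset is adapted to the learner and also cancels its regularization bias. Proposition 1 shows that such adaptation is necessary.

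**Excess Loss and Machine Teaching.** The score we analyze is the reducible holdout loss of [20], and [24] interprets such selection as implicit distillation. Iterative machine teaching [18] selects examples to accelerate gradient descent. Ma et al. [19] prove that a subset can beat the full sample for a Gaussian mean and for a one-dimensional classifier. Dasgupta et al. [7] teach black-box learners of deterministic concepts.

The idea of feeding counterexamples to an online learner until its guarantee is exhausted goes back to Littlestone [17] and is also used in private data release [10]. We apply it to noisy labels and log loss. Our regret estimate is the standard one for curved losses [12], expressed through the information gain of [22].

## 3 Theoretical Analysis

**Notation.** Samples $(x,y)\in\mathcal X\times\{0,\dots,K\}$ follow a distribution $\mathcal D$ with conditional law $p^*(y\mid x)$. A predictor $p$ assigns positive probabilities $p(y\mid x)$ to the labels. A learner $\mathcal A$ maps finite sequences of samples to predictors. We write

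$$\mathrm{TV}_x(p,q)=\tfrac12\sum_y|p(y\mid x)-q(y\mid x)|,\qquad D(p,q)=\big(\mathbb E_x\,\mathrm{TV}_x(p,q)^2\big)^{1/2}.$$

Let $\sigma(z)=1/(1+e^{-z})$. The pool has $3n$ independent samples, split equally into a probe set $\mathcal S'$, a sampling set $\mathcal S$ and a validation set. Throughout, $1\le r\le n$.

### 3.1 Optimal Selection in Kernel Softmax Regression

Let $\mathcal X$ be a subset of the unit ball of a separable Hilbert space $\mathcal H$. A parameter $\beta\in\mathcal H^K$ gives logits $\beta x=(\langle\beta_k,x\rangle)_{k\le K}$, and class $0$ has logit zero. Let $p_\beta$ be the softmax predictor, and set

$$\ell(\beta;x,y)=-\log p_\beta(y\mid x),\qquad \mathcal L(\beta)=\mathbb E_{\mathcal D}\,\ell(\beta;x,y).$$

The learner is unweighted training with weight decay:

$$\hat\beta_\lambda(\bar{\mathcal S})=\arg\min_\beta\ \sum_{(x,y)\in\bar{\mathcal S}}\ell(\beta;x,y)+\frac\lambda2\|\beta\|^2. \tag{1}$$

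**Coreset Selection.** A procedure sees the labeled pool and returns $\lambda>0$ and a subset $\bar{\mathcal S}$ of size at most $r$. It is judged by the test loss of (1).

**Active Learning.** A procedure sees the inputs, adaptively requests at most $r$ labels, and returns any predictor.

We use two assumptions.

**Assumption 1.** $\mathcal L$ has a minimizer $\beta^*$ over $\mathcal H^K$ with $\|\beta^*\|\le B$, where $B\ge1$.

**Assumption 2.** There is $c_0>0$ such that $p^*(y\mid x)\ge c_0$ for all $x$ and $y$.

For a well-specified model, Assumption 1 implies Assumption 2 with $c_0=e^{-2B}/(K+1)$. We denote the excess cross-entropy over $\beta^*$ by $\mathcal E$.

To measure complexity, fix a positive, continuous, nonincreasing function $\Gamma$ such that

$$\log\det\big(I+\tau^{-1}\mathbb E_\nu[xx^\top]\big)\le\Gamma(\tau) \tag{2}$$

for all $\tau>0$ and all finitely supported distributions $\nu$ on $\mathcal X$. Let $\varepsilon(m)$ be the unique solution of $\Gamma(\varepsilon)=m\varepsilon$. There are three standard cases.

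- $\Gamma(\tau)=1/\tau$ is always valid and gives $\varepsilon(m)=m^{-1/2}$.
- In dimension $d$, $\Gamma(\tau)=d\log(1+1/(d\tau))$ gives $\varepsilon(m)\le(d/m)\log(e+m)$.
- $\Gamma(\tau)=A\tau^{-1/a}$ gives $\varepsilon(m)=(A/m)^{\alpha}$ with $\alpha=a/(a+1)$.

The last case covers rotation-invariant kernels on a sphere with eigenvalues $O(j^{-a})$, $a>1$. Indeed, concavity and symmetry bound the left side of (2) by its value at the uniform distribution. The ReLU neural tangent kernel [13] on $\mathbb S^{d-1}$ has $a=d/(d-1)$ [1].

> **Algorithm 1: Selection by excess loss.**
>
> **Input:** learner $\mathcal A$, probe predictor $q$, sampling set $\mathcal S$, validation inputs, budget $r$.
>
> 1. Set $b=\lfloor n/r\rfloor$ and $\bar{\mathcal S}_0=\emptyset$.
> 2. For $t=1,\dots,r$, train $p_t=\mathcal A(\bar{\mathcal S}_{t-1})$ and score the next $b$ samples of $\mathcal S$ by
> $$w_t(x,y)=\log q(y\mid x)-\log p_t(y\mid x).$$
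> If the largest score is positive, append a sample attaining it to form $\bar{\mathcal S}_t$. Otherwise set $\bar{\mathcal S}_t=\bar{\mathcal S}_{t-1}$.
> 3. Choose $\hat t$ to minimize the average of $\mathrm{TV}_x(p_t,q)^2$ over the validation inputs.
>
> **Output:** the subset $\bar{\mathcal S}=\bar{\mathcal S}_{\hat t-1}$ and the model $\bar p=p_{\hat t}$ trained on it.

**Theorem 1 (Selection squares the rate).** *Suppose Assumptions 1 and 2 hold. There are constants $C_1=C_1(B,K)$ and $C_2=C_2(B,K,c_0)$ with the following property. Run Algorithm 1 with the learner (1), with $\lambda=C_1r\varepsilon(r)$, and with a probe $q=p_{\tilde\beta}$ computed from $\mathcal S'$, where $\|\tilde\beta\|\le B$. Then*

$$\mathbb E\,\mathcal E\big(\hat\beta_\lambda(\bar{\mathcal S})\big)\le C_2\Big[\varepsilon(r)^2+\varepsilon(n)+\frac{\log(2r)}n+\mathbb E\,\mathcal E(\tilde\beta)\Big].$$

*Moreover, there is such a probe with $\mathbb E\,\mathcal E(\tilde\beta)\le C_2\varepsilon(n)$.*

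The weight decay has the order one would use for $r$ random samples. The constants do not depend on the dimension or the feature map, but they are exponential in $B$.

**Theorem 2 (Lower bounds).** *Let $K=1$, and let $N$ be a positive integer with $N^2\le r$. There is a feature distribution in the unit ball of $\mathbb R^{N+1}$ for which $\Gamma(\tau)=(N+1)\log(1+N/(r\tau))$ is valid, so that $\varepsilon(r)\le2N/r$, and for which the following hold under well-specified labels.*

*(a) For coreset selection, there is $\beta^*$ with $\|\beta^*\|\le1$ such that*

$$\mathcal E\big(\hat\beta_\lambda(\bar{\mathcal S})\big)\ge\frac1{5000}\Big(\frac Nr\Big)^2$$

*for every $\lambda>0$ and every multiset $\bar{\mathcal S}$ of at most $r$ support points with arbitrary labels.*

*(b) For active learning, every procedure has $\mathbb E\,\mathcal E\ge N/(100r)$ for some $\beta^*$ with $\|\beta^*\|\le1$.*

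Part (a) holds even if the selector knows $\beta^*$ and has an unlimited pool and unlimited computation. Together, the theorems determine the scaling exponent.

**Corollary 1 (Minimax rates).** *Fix $a\ge1$ and $A\ge2a$, and put $\alpha=a/(a+1)$. Let $\mathcal P(a,A)$ be the class of well-specified binary problems with $\|\beta^*\|\le1$ for which $\Gamma(\tau)=A\tau^{-1/a}$ is valid. The following hold up to constants depending on $a$ and $A$.*

*(a) The minimax excess loss of coreset selection over $\mathcal P(a,A)$ is $r^{-2\alpha}+n^{-\alpha}$.*

*(b) The minimax excess loss of active learning over $\mathcal P(a,A)$ is $r^{-\alpha}$.*

*(c) If $a>1$ and $A$ is large enough, there is a single problem in $\mathcal P(a,A)$ on which, for every $r$, every subset of size at most $r$ and every $\lambda>0$ give excess loss at least $r^{-2\alpha}/\log^4(2r)$.*

The proofs are in Appendix A.

**Intuition of the selection rule.** Suppose the labels are binary, the probe is exact, and the learner's logit at $x$ is wrong by a small amount $e$. A random label has expected score of order $e^2$. One of the two possible labels, however, has score of order $|e|$. The learner's regret bound caps the total score at order $r\varepsilon(r)$ on every sequence. Random samples therefore force $e^2\lesssim\varepsilon(r)$ on average, while selected samples force $|e|\lesssim\varepsilon(r)$.

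This also relates the rule to COPS. Let $s(x,y)$ be the residual vector, and let $f_q$ and $f_t$ be the logits of the probe and the learner. To first order, $w_t=s^\top(f_q-f_t)$. The COPS uncertainty $s^\top\Sigma_M(x)s$ of [16] is the variance of the same expression as $f_t$ ranges over an ensemble. COPS thus uses the typical size of the excess loss. Algorithm 1 also uses its sign for the model actually being trained.

### 3.2 Selection with an Arbitrary Learner

The argument above does not need linearity. We now allow any input space and any learner. Let $R$ be the sum of the scores accepted by Algorithm 1. It equals the learner's log-loss regret against $q$ on the accepted sequence.

**Theorem 3 (From regret to coresets).** *There is a universal constant $C$ with the following property. Fix any $\mathcal D$, learner $\mathcal A$, predictor $q$ and $\eta\in(0,1)$, and set*

$$\Delta=\frac{(R+\log(2/\eta))^2}{r^2}+\frac{R+\log(4r/\eta)}n.$$

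*With probability at least $1-\eta$, the output of Algorithm 1 satisfies:*

*(a) $D(\bar p,p^*)^2\le C\,[\Delta+D(q,p^*)^2]$.*

*(b) $D(\bar p,q)^2\le C\Delta/c_0^2$, provided Assumption 2 holds.*

*If $R\le R_0$ almost surely, both bounds hold in expectation with $(R_0+1)^2/r^2+(R_0+\log(2r))/n$ in place of $\Delta$.*

Part (a) needs no lower bound on the label probabilities and has no dependence on the number of classes. Part (b) shows that the learner reproduces the probe even when the probe is far from $p^*$. This is how Theorem 1 handles misspecification. Since $R$ is observed during the run, $\Delta$ can be computed even for a learner with no known regret bound.

**Application in Deep Learning.** Let $f_\theta:\mathcal X\to\mathbb R^K$, $\theta\in[-1,1]^P$, be logit functions with softmax predictors $p_\theta$. Suppose that, for some $L\ge1$,

$$\|f_\theta(x)-f_{\theta'}(x)\|_\infty\le L\|\theta-\theta'\|_\infty\quad\text{for all }x,\theta,\theta'. \tag{3}$$

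ReLU networks of any depth with bounded inputs and weights satisfy (3). The *Bayesian ensemble* is the learner that averages $p_\theta$ under the posterior from the uniform prior.

**Corollary 2 (Bayesian ensembles).** *Suppose (3) holds and $p^*=p_{\theta^*}$. Run Algorithm 1 with the Bayesian ensemble. As the probe, use the maximum likelihood estimate on $\mathcal S'$ over a grid of covering radius $1/(Ln)$. Then, for a universal constant $C$,*

$$\mathbb E\,D(\bar p,p^*)^2\le C\Big[\Big(\frac{P\log(2Lr)}r\Big)^2+\frac{P\log(2Ln)}n\Big].$$

*Conversely, for each $P\le r$ there is a model satisfying (3) with $L=1$ for which the following hold, with a universal $c>0$. For some $\theta^*$, the Bayesian ensemble has $D^2\ge c(P/r)^2$ on every subset of size at most $r$. Every active learner has $\mathbb E\,D^2\ge cP/r$ for some $\theta^*$.*

This is a statistical guarantee. We do not claim that the posterior or the probe can be computed efficiently.

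## 4 Towards Applications: What the Squared Rate Requires

### 4.1 The subset must be adapted to the learner

One might hope to select a subset once and tune the learner afterwards. Even a factor of two in the weight decay can destroy the optimal rate.

**Proposition 1.** *For every $r$ there is a problem in $\mathcal P(a,A)$ such that every subset $\bar{\mathcal S}$ of size at most $r$ and every $\lambda>0$ satisfy*

$$\max\big\{\mathcal E(\hat\beta_\lambda(\bar{\mathcal S})),\ \mathcal E(\hat\beta_{2\lambda}(\bar{\mathcal S}))\big\}\ge c\,r^{-2\alpha/(2-\alpha)},$$

*where $c>0$ is universal.*

Since $2\alpha/(2-\alpha)<2\alpha$, no method whose guarantee survives a doubling of $\lambda$ can match Theorem 1. We do not prove that the exponent in Proposition 1 is attained.

### 4.2 A good rate on random samples is not enough

On a well-specified class of $M+1$ predictors, maximum likelihood has error $O(\log M/r)$ from $r$ random samples. The Bayesian ensemble over this class has regret at most $\log(M+1)$, so Theorem 3 squares this rate. Maximum likelihood itself may gain nothing.

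**Proposition 2.** *Suppose $(100r\log(n+1))^2\le M\le e^r$. There is a class of $M+1$ binary predictors containing $p^*$ with the following property. With probability at least $1-(n+1)^{-3r}$, every maximum likelihood predictor on every nonempty subset of $\mathcal S$ of size at most $r$ has $D^2\ge\log M/(500r)$.*

**Remark 1.** The lower bounds for selection concern unweighted subsets and the stated learners. Free real weights carry more information. For example, in dimension $d$, Carathéodory's theorem reproduces the full-data solution with $Kd+1$ weighted samples [11]. The bounds are also worst-case, so particular feature maps may allow faster rates.

## 5 Conclusion

For kernel softmax regression with a power-law spectrum, access to the labels of a large pool doubles the minimax exponent that unweighted training can attain. Selection by excess loss achieves this rate from model predictions alone, and its analysis extends to any learner with a log-loss regret bound against an accurate probe. Two questions remain open: how few retraining rounds suffice, and what the optimal rate is for misspecified models without Assumption 2.

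## A Proofs of Main Results

We begin with Theorem 3, on which the other upper bounds rest. Lemmas 1–4 are in Appendix B.

### A.1 Proof of Theorem 3

**Part 1. Scores control total variation.** Define

$$V_t(x,y)=\Big(1-\frac{p_t(y\mid x)}{q(y\mid x)}\Big)_+,\qquad T_t(x)=\sum_yp^*(y\mid x)V_t(x,y).$$

Both take values in $[0,1]$. Since $1-u\le-\log u$, we have $V_t\le(w_t)_+$. Also $\sum_yq(y\mid x)V_t(x,y)=\mathrm{TV}_x(p_t,q)$. Replacing $q$ by $p^*$ in this sum changes it by at most $\mathrm{TV}_x(q,p^*)$, so

$$\mathrm{TV}_x(p_t,q)\le T_t(x)+\mathrm{TV}_x(q,p^*). \tag{4}$$

Under Assumption 2 we have $q\le p^*/c_0$, so also

$$\mathrm{TV}_x(p_t,q)\le T_t(x)/c_0. \tag{5}$$

**Part 2. Some round is accurate.** Let $Z_t$ be the maximum of $V_t$ over the $b$ candidates of round $t$. Let $M_t$ be its conditional expectation given the earlier rounds and $p_t$. The variable $Z_t$ is at most the accepted score, and it is zero if nothing is accepted. Hence $\sum_tZ_t\le R$. By Lemma 1, with probability at least $1-\eta/2$,

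$$\min_tM_t\le\frac1r\sum_tM_t\le\frac{2(R+\log(2/\eta))}r. \tag{6}$$

The candidates are independent of the earlier rounds. Conditioning on their inputs $x_1,\dots,x_b$ and applying Jensen's inequality to the maximum gives $M_t\ge\mathbb E\max_{j\le b}T_t(x_j)$, with $T_t$ held fixed. Lemma 2 then yields

$$\mathbb E_xT_t(x)^2\le8M_t^2+4M_t/b.$$

Since $rb\ge n/2$, on the event (6) some $t$ has $\mathbb E_xT_t^2\le32\Delta$. By (4),

$$\min_tD(p_t,q)\le\sqrt{32\Delta}+D(q,p^*).$$

Under Assumption 2, (5) also bounds this minimum by $\sqrt{32\Delta}/c_0$.

**Part 3. Validation finds such a round.** Condition on $p_1,\dots,p_r$. Write $d_t=D(p_t,q)^2$, let $\hat d_t$ be its validation average, and let $t^*$ minimize $d_t$. Put $\Lambda=\log(4r/\eta)$. By Lemma 1 and a union bound over $r+1$ events, with probability at least $1-\eta/2$,

$$d_t\le2\hat d_t+2\Lambda/n\quad\text{for all }t,\qquad \hat d_{t^*}\le2d_{t^*}+\Lambda/n.$$

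As $\hat d_{\hat t}\le\hat d_{t^*}$, we obtain $d_{\hat t}\le4d_{t^*}+4\Delta$. Part 2 now gives (b), and together with the triangle inequality it gives (a). The bounds in expectation follow by integrating the tails over $\eta$. ∎

### A.2 Proof of Theorem 1

The Hessian of $z\mapsto\log(1+\sum_ke^{z_k})$ is positive definite and at most $I$. Choose $\kappa=\kappa(B,K)\in(0,1]$ so that it is at least $\kappa I$ on $\{\|z\|_2\le3B\}$. Set $C_1=8/\kappa$. Then

$$\frac4\kappa\Gamma(\lambda/r)\le\frac4\kappa\Gamma(\varepsilon(r))=\frac4\kappa r\varepsilon(r)=\frac\lambda2.$$

**Part 1. Regret.** Condition on the probe. First run the algorithm with (1) restricted to the ball of radius $3B$, and let $\beta_i$ be the model after $i$ acceptances. Lemma 3 with $\beta=\tilde\beta$ gives

$$(\text{sum of the first }i\text{ accepted scores})+\frac\lambda2\|\beta_i-\tilde\beta\|^2\le\frac\lambda2(B^2+1)\le\lambda B^2.$$

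All accepted scores are positive, so $\|\beta_i\|\le(1+\sqrt2)B<3B$. An interior minimizer of a convex function is a global minimizer. By induction on the rounds, the restricted and unrestricted runs therefore coincide. The same inequality gives $R\le\lambda B^2=C_1B^2r\varepsilon(r)$.

The quantity $m\varepsilon(m)=\Gamma(\varepsilon(m))$ is nondecreasing in $m$, so $r\varepsilon(r)/n\le\varepsilon(n)$. We apply Theorem 3(b). To absorb its additive constant in $R_0+1$, note that $\sum_tZ_t\le R_0$ implies

$$\mathbb E\sum_tM_t\le R_0,\qquad \mathbb E\Big(\sum_tM_t\Big)^2\le2\,\mathbb E\sum_tM_t\sum_{u\ge t}Z_u\le2R_0^2.$$

Using these moment bounds in place of (6) gives Theorem 3(b) in expectation with $R_0$ in place of $R_0+1$. Hence

$$\mathbb E\,D(\bar p,q)^2\le C(B,K,c_0)\Big[\varepsilon(r)^2+\varepsilon(n)+\frac{\log(2r)}n\Big]. \tag{7}$$

**Part 2. Cross-entropy.** Write $\|\beta\|_\Sigma^2=\mathbb E\|\beta x\|_2^2$. Since $\nabla\mathcal L(\beta^*)=0$, the Hessian bounds give

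$$\frac\kappa2\|\beta-\beta^*\|_\Sigma^2\le\mathcal E(\beta)\le\frac12\|\beta-\beta^*\|_\Sigma^2\qquad\text{for }\|\beta\|\le3B.$$

On this ball they also give $\kappa\|\beta x-\beta'x\|_2\le2\,\mathrm{TV}_x(p_\beta,p_{\beta'})$, because the class probabilities form the gradient of the log-partition function. For $\bar\beta=\hat\beta_\lambda(\bar{\mathcal S})$ we conclude that

$$\mathcal E(\bar\beta)\le\|\bar\beta-\tilde\beta\|_\Sigma^2+\|\tilde\beta-\beta^*\|_\Sigma^2\le\frac4{\kappa^2}D(\bar p,q)^2+\frac2\kappa\mathcal E(\tilde\beta).$$

Combining this with (7) proves the main bound.

**Part 3. The probe.** We use online-to-batch conversion [3]. Apply Lemma 3 to $\mathcal S'$, with the ball of radius $B$, weight decay $n\varepsilon(n)$ and comparator $\beta^*$. Let $\tilde\beta=\frac1n\sum_{i=0}^{n-1}\beta_i$. Each $\beta_{i-1}$ is independent of the $i$th sample. Taking expectations and using convexity gives $\mathbb E\,\mathcal E(\tilde\beta)\le(B^2/2+4/\kappa)\,\varepsilon(n)$. ∎

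### A.3 Proof of Theorem 2

Put $s=N/r$, so that $Ns\le1$. Let $e_0,\dots,e_N$ be orthonormal. The input equals $x_0=se_0$ with probability $1/2$, and $x_j=\sqrt{Ns}\,e_j$ with probability $1/(2N)$ for each $1\le j\le N$. By concavity of the logarithm, the left side of (2) is at most

$$N\log(1+s/\tau)+\log(1+s^2/\tau)\le(N+1)\log(1+s/\tau).$$

At $\tau=2s$ this is at most $(N+1)/2\le2rs$, so $\varepsilon(r)\le2s$.

**Part 1. Coreset selection.** For later use we include a factor $\omega\in(0,1]$. The theorem is the case $\omega=1$. Choose $\beta^*$ with logit $\omega s/2$ at $x_0$ and logit $\omega s/10$ at every other point. Then $\|\beta^*\|^2=\omega^2(1/4+s/100)\le\omega^2$. Let $m_j$ be the multiplicity of $x_j$ in $\bar{\mathcal S}$, and let $z_j$ be its fitted logit. We use Lemma 4 in two cases.

If $\lambda>2N/\omega$, then $|z_0|\le s^2r/(2\lambda)<\omega s/4$. The logit is therefore wrong by at least $\omega s/4$ on a set of probability $1/2$.

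Suppose instead that $\lambda\le2N/\omega$. At least $N/2$ indices $j\ge1$ have $m_j\le2/s$. For each of them, either $z_j=0$ or

$$|z_j|\ge\frac1{2\lambda/(Ns)+m_j/2}\ge\frac{\omega s}5.$$

The logit is therefore wrong by at least $\omega s/10$ on a set of probability at least $1/4$.

In both cases the last statement of Lemma 4 gives $\mathcal E\ge\omega^2s^2/5000$.

**Part 2. Active learning.** We use Assouad's argument. Draw $\xi$ uniformly from $\{\pm1\}^N$ and let $\beta^*=N^{-1/2}\sum_{j\ge1}\xi_je_j$. The logit at $x_j$ is $\xi_j\sqrt s$. The KL divergence between the two possible label laws at $x_j$ is $\sqrt s\tanh(\sqrt s/2)\le s/2$.

Let $m_j$ count the queries at $x_j$. By the chain rule, flipping $\xi_j$ changes the law of the transcript by at most $(s/2)\,\mathbb E_\xi m_j$ in KL divergence. The average of this bound over $j$ and $\xi$ is at most $1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. Any estimate of $\xi$ therefore gets at least a quarter of the signs wrong in expectation.

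Estimate $\xi_j$ by comparing the predicted probability at $x_j$ with $1/2$. A wrong sign forces a probability error of at least $\sigma(\sqrt s)-1/2\ge\sqrt s/5$. Hence $\mathbb E\,D^2\ge s/200$. Pinsker's inequality gives $\mathbb E\,\mathcal E\ge s/100$ on average over $\xi$, and so for some $\xi$. ∎

### A.4 Proof of Corollary 1

The upper bound in (a) is Theorem 1, since $\log(2n)/n=O(n^{-\alpha})$. The upper bound in (b) is attained by the probe of Theorem 1 trained on $r$ random labels.

For the lower bounds, take $N=\lfloor r^{1/(a+1)}\rfloor$ in Theorem 2. Then $r^{-\alpha}/2\le N/r\le N^{-a}$. Since $\log(1+u)\le au^{1/a}$,

$$(N+1)\log(1+N^{-a}/\tau)\le2a\tau^{-1/a}. \tag{8}$$

These problems therefore belong to $\mathcal P(a,A)$, which gives the lower bounds $r^{-2\alpha}$ and $r^{-\alpha}$. A coreset procedure followed by (1) is an active learner with budget $3n$. This gives the lower bound $n^{-\alpha}$.

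For (c), take for each $l\ge1$ the problem of Section A.3, Part 1, with budget $r_l=2^l$, $N_l=\lfloor r_l^{1/(a+1)}\rfloor$ and $\omega_l=1/(2l)$. Place these problems in orthogonal subspaces and mix them with probabilities $6/(\pi^2l^2)$. The combined parameter has norm at most one. The left side of (2) is at most

$$\sum_l2N_l\log(1+N_l^{-a}/\tau).$$

Terms with $N_l\ge\tau^{-1/a}$ are at most $2N_l^{1-a}/\tau$. The other terms are at most $4aN_l^{1/2}\tau^{-1/(2a)}$. Since $N_l\asymp2^{l/(a+1)}$ and $a>1$, both groups sum to $O(\tau^{-1/a})$.

Given $r$, choose $l$ with $r\le r_l\le2r$. The objective (1) separates over the subspaces, and subspace $l$ receives at most $r_l$ samples. It contributes excess loss of order at least $l^{-2}\omega_l^2(N_l/r_l)^2$, which proves (c). ∎

### A.5 Proof of Corollary 2

**Part 1. Upper bound.** By (3), $\log p_\theta(y\mid x)$ is $2L$-Lipschitz in $\theta$ for the sup norm. The parameters within distance $1/(Lr)$ of the probe have prior mass at least $(2Lr)^{-P}$. On any sequence of length at most $r$, the product of the ensemble's successive predictions is

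$$\int\prod_ip_\theta(y_i\mid x_i)\,\frac{d\theta}{2^P}\ge(2Lr)^{-P}e^{-2}\prod_iq(y_i\mid x_i).$$

Thus $R\le P\log(2Lr)+2$.

For the probe we use the standard likelihood argument; see [29]. The grid $G$ has at most $(2Ln)^P$ points. Let $H_\theta=\mathbb E_{\mathcal D}\sqrt{p_\theta/p^*}$. Then

$$\mathbb E\sum_{\theta\in G}H_\theta^{-n}\prod_{(x,y)\in\mathcal S'}\sqrt{\frac{p_\theta(y\mid x)}{p^*(y\mid x)}}=|G|.$$

The log-likelihood of the maximizer $\hat\theta$ is at least that of $\theta^*$ minus $2$. Keeping only its term and applying Jensen's inequality gives $n\,\mathbb E[-\log H_{\hat\theta}]\le\log|G|+1$. Finally, $D(p_\theta,p^*)^2\le2(1-H_\theta)\le-2\log H_\theta$. Theorem 3(a) completes the upper bound.

**Part 2. Lower bounds.** Let $x$ be uniform on $\{1,\dots,P\}$, let $K=1$, and let $f_\theta(j)=\theta_j$. The argument of Section A.3, Part 2, with logits $\pm\sqrt{P/r}$, gives the bound for active learning.

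For selection, suppose input $j$ appears $m$ times. Let $k$ be its number of positive labels minus its number of negative labels. The posterior of $\theta_j$ is proportional to $e^{k\theta/2}\cosh(\theta/2)^{-m}$ on $[-1,1]$. The prediction is $\frac12+\frac12\mathbb E\tanh(\theta_j/2)$.

For fixed $m\ge1$, this expectation is an odd increasing function of real $k$. At $k=1$, symmetrization shows that it equals $\mathbb E_\nu\tanh^2(\theta/2)$, where $\nu\propto\cosh(\theta/2)^{1-m}$. This unnormalized density is at most one, and it is at least $e^{-1/8}$ on $|\theta|\le m^{-1/2}$. So the density of $\nu$ is at most $\sqrt m$, and $|\theta|\ge1/(4\sqrt m)$ with $\nu$-probability at least $1/2$.

Consequently the prediction either equals $1/2$ or differs from it by at least $c'/m$, where $c'=2^{-10}$. At least half of the inputs have $m\le2r/P$. Choosing $p^*(1\mid j)=1/2+c'P/(4r)$ for all $j$ forces an error of at least $c'P/(4r)$ on each of them. ∎

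### A.6 Proof of Proposition 1

Let $N=\lfloor r^{2/(a+2)}\rfloor$ and $s=N/r$. Then $s^2\le N^{-a}$ and $s^2\ge r^{-2\alpha/(2-\alpha)}/4$. Use the probabilities and target logits of Section A.3, Part 1, with $\omega=1$, but with features $x_0=se_0$ and $x_j=s\sqrt N e_j$. The parameter has squared norm $1/4+1/100$. The left side of (2) is at most $(N+1)\log(1+s^2/\tau)$, so (8) places the problem in $\mathcal P(a,A)$.

Let $z$ and $z'$ be the fitted logits at $x_0$ under $\lambda$ and $2\lambda$. If either lies outside $[0.4s,0.6s]$, the corresponding model has excess loss at least $cs^2$. Otherwise, subtracting the two instances of (9) gives

$$\frac\lambda{s^2}\cdot\frac s5\le\frac\lambda{s^2}(2z'-z)=m_0\big(\sigma(z)-\sigma(z')\big)\le\frac{rs}{20}.$$

Hence $\lambda\le rs^2/4$. At least half of the indices $j\ge1$ have $m_j\le2/s$. By Lemma 4, their fitted logits under $\lambda$ are zero or at least $2s/3$ in absolute value. The target is $s/10$, so again the excess loss is at least $cs^2$. ∎

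### A.7 Proof of Proposition 2

Let $x$ be uniform on $\{\pm1\}^M$, and let $y\in\{\pm1\}$ be an independent fair sign. The class consists of $p_0=p^*=1/2$ and $p_j(y\mid x)=(1+\delta yx_j)/2$ for $1\le j\le M$, where $\delta^2=\log M/(32r\log24)$. Then $\delta\le1/10$, and each $j\ge1$ has $D(p_j,p^*)^2=\delta^2/4\ge\log M/(500r)$.

Fix a set of $m$ sample indices with $1\le m\le r$. The signs $y_ix_{ij}$ are independent over $i$ and $j$. Split the indices into $k=\lceil16\delta^2m\rceil\le m$ blocks, each of size at least $m/(2k)$. By the Paley–Zygmund inequality and symmetry, a sum of $h$ fair signs is at least $\sqrt{h/2}$ with probability at least $1/24$. So for each $j$, with probability at least $24^{-k}\ge M^{-1/2}/24$,

$$\sum_iy_ix_{ij}\ge\frac{\sqrt{km}}2\ge2\delta m.$$

On this event $p_j$ has strictly larger likelihood than $p_0$, because $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.

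The probability that no $j$ has this property is at most $e^{-\sqrt M/24}\le(n+1)^{-4r}$. A union bound over at most $(n+1)^r$ subsets finishes the proof. ∎

## B Supporting Lemmas

**Lemma 1.** *Let $Z_1,\dots,Z_m\in[0,1]$ be adapted to a filtration, with conditional means $M_t$ given the past. Each of the following holds with probability at least $1-\eta$:*

$$\sum_tM_t\le2\sum_tZ_t+2\log(1/\eta),\qquad \sum_tZ_t\le2\sum_tM_t+\log(1/\eta).$$

*Proof.* On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. Hence $\exp\sum_t(M_t/2-Z_t)$ and $\exp\sum_t(Z_t-2M_t)$ have expectation at most one. Apply Markov's inequality. ∎

**Lemma 2.** *Let $T,T_1,\dots,T_b\in[0,1]$ be independent and identically distributed, with $\mathbb E\max_jT_j\le M$. Then $\mathbb ET^2\le8M^2+4M/b$.*

*Proof.* Fix $u>2M$ and put $\pi=\mathbb P(T>u)$. Markov's inequality gives $(1-\pi)^b=\mathbb P(\max_jT_j\le u)\ge1/2$. Therefore

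$$\mathbb P(\max_jT_j>u)\ge b\pi(1-\pi)^{b-1}\ge b\pi/2.$$

Integrating over $u>2M$ gives $\mathbb E(T-2M)_+\le2M/b$. Since $T\le1$, we have $T^2\le8M^2+2(T-2M)_+$, and the claim follows. ∎

**Lemma 3.** *Let $\kappa$ be as in Section A.2, and let $\mathbb B\subset\mathcal H^K$ be a closed centered ball of radius at most $3B$. For any sequence of $t\le m$ samples with losses $\ell_i$, let $\beta_i$ minimize $G_i=\sum_{j\le i}\ell_j+\frac\lambda2\|\cdot\|^2$ over $\mathbb B$. Then, for every $\beta\in\mathbb B$,*

$$\sum_{i=1}^t\big[\ell_i(\beta_{i-1})-\ell_i(\beta)\big]+\frac\lambda2\|\beta_t-\beta\|^2\le\frac\lambda2\|\beta\|^2+\frac4\kappa\Gamma(\lambda/m).$$

*Proof.* Put $A_i=\lambda I+\sum_{j\le i}x_jx_j^\top$ and $h_i=\langle x_i,A_i^{-1}x_i\rangle$. For $v\in\mathcal H^K$ write $\|v\|_{A_i}^2=\sum_k\langle v_k,A_iv_k\rangle$. Define

$$u_i=\|\beta_i-\beta_{i-1}\|_{A_i},\qquad g_i=G_i(\beta_{i-1})-G_i(\beta_i).$$

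The Hessian bound and the optimality of $\beta_i$ give $g_i\ge\kappa u_i^2/2$. The loss is $\sqrt2$-Lipschitz in the logits, so the optimality of $\beta_{i-1}$ gives

$$g_i\le\ell_i(\beta_{i-1})-\ell_i(\beta_i)\le\sqrt{2h_i}\,u_i.$$

Together these yield $g_i\le4h_i/\kappa$.

By the rank-one determinant formula, $h_i\le-\log(1-h_i)=\log\det(A_i/\lambda)-\log\det(A_{i-1}/\lambda)$. Summing and applying (2) gives $\sum_{i\le t}h_i\le\Gamma(\lambda/t)\le\Gamma(\lambda/m)$.

Finally, $\sum_i\ell_i(\beta_{i-1})=G_t(\beta_t)+\sum_ig_i$ by telescoping, and $G_t(\beta_t)\le G_t(\beta)-\frac\lambda2\|\beta_t-\beta\|^2$ by strong convexity. Substitution proves the claim. ∎

**Lemma 4.** *Let $K=1$, and suppose the distinct support points are mutually orthogonal. Consider a support point with squared norm $g>0$ that appears $m$ times in $\bar{\mathcal S}$. Let $k$ be its number of positive labels minus its number of negative labels. Its fitted logit $z$ under (1) satisfies*

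$$\frac{\lambda z}g+m\Big(\sigma(z)-\frac12\Big)=\frac k2. \tag{9}$$

*Consequently $|z|\le gm/(2\lambda)$, and either $z=0$ or $|z|\ge(2\lambda/g+m/2)^{-1}$.*

*Moreover, suppose the true logit $z^*$ lies in $[0,1/2]$ and $|z-z^*|\ge u$ for some $0<u\le1/4$. Then the conditional excess loss at this point is at least $2u^2/25$.*

*Proof.* The objective separates over orthogonal directions, and (9) is its stationarity condition in the direction of the given point. Both terms on the left have the sign of $z$. The bounds follow because $k$ is an integer, $|k|\le m$, and $|\sigma(z)-1/2|\le|z|/4$.

For the last statement, $\sigma'\ge1/5$ on $[-3/4,3/4]$, so $|\sigma(z)-\sigma(z^*)|\ge u/5$. Pinsker's inequality completes the proof. ∎
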